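\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Stability Proof for Delay-Compensated Bang-Bang Control of a Screw Extruder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Diagne, Bekiaris-Liberis and Krstic that Bang-Bang predictor feedback stabilizes their screw extruder model on its whole physical domain, provided that the fluctuations of the transport speed satisfy one of three explicit bounds. The closed loop, whose input delay depends on time and on the state, is constructed from a single Ordinary Differential Equation (ODE). A first integral of this ODE shows that the prediction is exact and that the initial input cannot overfill the extruder. After one denominator is cleared, the three bounds become one inequality for a parabola, and stability follows from a scalar differential inequality. No backstepping transformation, Lyapunov functional or norm equivalence is used, and the conclusion improves from asymptotic to exponential stability. The same ODE gives their regional theorem for general forward complete, stabilizable plants, with input-to-state stability of the nominal loop weakened to uniform global asymptotic stability.
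\end{abstract}

\section{Introduction}
In 3D printing by screw extrusion, the flow at the nozzle is set by the length of the zone that is fully filled with melt. Fresh material must cross the rest of the barrel to reach that zone. The feed therefore acts with a delay that depends on the regulated length and, when the transport speed fluctuates, on time.

Diagne, Bekiaris-Liberis and Krstic \cite{DBK} compensate this delay by combining the Bang-Bang law of \cite{DK} with the predictor of \cite{BK13}. Their main result \cite[Theorem 3]{DBK} is Global Asymptotic Stability (GAS) of every interior setpoint, under any one of three conditions on the parameters. Its proof bounds the delay rate in three cases. It rests on a stability theorem for the delay-free plant and on the analysis of general delayed plants in \cite[Theorem 2]{DBK}. That analysis takes eight lemmas, covering a backstepping transformation, its inverse, a Lyapunov functional, two predictor bounds, a norm equivalence and two feasibility estimates. Existence and uniqueness are taken from \cite{BK13}.

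Lighter arguments exist for related problems. For constant delays, the solution can be estimated separately before and after the control reaches the plant; see \cite[Section IV]{BK17} and \cite{KK}. We borrow this idea. To our recollection it also underlies the local result of \cite{BK13} for delays that depend on the state alone. For a transport speed that depends on the history of the state, Li, Shang and Diagne \cite{LSD} avoid the Lyapunov functional, but keep both backstepping transformations, the norm equivalence and a separate well-posedness argument. Changing the time variable to remove the state dependence of a delay is also an established technique \cite{BM}. Finally, the ODE and the identity used below appear in \cite[(53), (68), (69)]{DBK}, as properties of a solution that is already given.

In the present article we start from that ODE and build the closed-loop solution from it. Existence, uniqueness and stability then all concern one finite-dimensional initial value problem. For the extruder there is a further gain: the plant is singular when the filling ratio equals one, but the ODE is not. The main theorem follows from one calculus lemma and three short steps, which also show that the state stays in the physical domain. Beyond elementary calculus, we use only the existence and uniqueness theorem for ODEs and the substitution rule for integrals.

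Section \ref{model} recalls the model and the nominal controller. Section \ref{general} gives the reduction to an ODE and the theorem for general plants. Section \ref{application} proves the extruder theorem, using the reduction but not the general theorem. The lemma is proved in the Appendix.

\section{The Extruder Model and Its Nominal Control}\label{model}
\subsection{Delay system representation}
Let $x\in[0,L]$ be the length of the fully filled zone and $U\in[0,1)$ the filling ratio at the inlet. The model of \cite{DBK} is
\begin{equation}\label{plant}
\dot x(t)=f\big(t,x(t),U(\phi(t))\big),\quad \phi(t)=t-D(t,x(t)),
\end{equation}
with
\begin{align}
f(t,x,u)&=\frac{c(t)}{1-u}\left(u-\frac{\theta_2x}{1+\theta_2x}\right),\label{f}\\
D(t,x)&=\frac{L-x}{c(t)},\qquad c(t)=\theta_1(1+\epsilon\cos\omega t).\label{D}
\end{align}
Here $L,\theta_1,\theta_2>0$, $0\le\epsilon<1$ and $\omega\ge0$. A setpoint $x^*\in(0,L)$ is an equilibrium for the input $v^*=\theta_2x^*/(1+\theta_2x^*)$.

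\subsection{The ``Bang-Bang'' law}
For gains $a_{\rm l},a_{\rm r}>0$ and a feeding capacity $v_{\max}\in[v^*,1)$, the nominal feedback is
\begin{equation}\label{bang}
v(x)=\begin{cases}
v^*+(v_{\max}-v^*)\dfrac{1-e^{a_{\rm l}(x-x^*)}}{1-e^{-a_{\rm l}x^*}},&x\le x^*,\\[3mm]
v^*-v^*\dfrac{1-e^{-a_{\rm r}(x-x^*)}}{1-e^{-a_{\rm r}(L-x^*)}},&x\ge x^*.
\end{cases}
\end{equation}
Each fraction lies in $[0,1]$ on its part of $[0,L]$ and vanishes at $x^*$. Hence
\begin{equation}\label{sign}
\begin{gathered}
v:[0,L]\to[0,1)\ \text{is Lipschitz},\qquad v(x^*)=v^*,\\
(x-x^*)(v(x)-v^*)\le0.
\end{gathered}
\end{equation}
In \cite{DBK} the gains are tuned to give a prescribed slope at $x^*$. We use only \eqref{sign}, so every such tuning is covered.

\section{Predictor Feedback as an Ordinary Differential Equation}\label{general}
\subsection{Reduction of the closed-loop system}
Consider \eqref{plant} with any continuous $f$, any $C^1$ delay $D\ge0$, and a continuous nominal feedback $\kappa(t,x)$. The pair $(x,u)$ ranges over $\mathbb R^n\times\mathbb R$ or, for the extruder, over $[0,L]\times[0,1)$. Write $D_t,D_x$ for the partial derivatives, and for $z=(t,x)$ put
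\begin{align*}
F(z,u)&=D_t(z)+D_x(z)f(z,u),\\
G(z,u)&=\frac{\big(1,\,f(z,u)\big)}{1-F(z,u)}.
\end{align*}
Collect the prediction time $\sigma$ and the predicted state $P$ in $Z=(\sigma,P)$. The controller of \cite{DBK} is then
\begin{align}
U(t)&=\kappa(Z(t)),\label{law}\\
Z(\theta)&=(t,x(t))+\int_{\phi(t)}^{\theta}G(Z(s),U(s))\,ds,\label{pred}
\end{align}
for all $t\ge t_0$ and $\phi(t)\le\theta\le t$.

The initial data are $x(t_0)=x_0$ and a bounded Borel history $U=U_0$ on $[\phi_0,t_0)$, where $t_0\ge0$ and $\phi_0=t_0-D(t_0,x_0)$. A \emph{closed-loop solution} consists of a locally absolutely continuous $x$ on $[t_0,\infty)$, with $\phi\ge\phi_0$, and Borel functions $Z,U$ on $[\phi_0,\infty)$, with $G(Z,U)$ defined and locally integrable. They must satisfy \eqref{law}, \eqref{pred} and, almost everywhere, \eqref{plant}. All differential relations below are also meant almost everywhere.

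We replace this system by the initial value problem
\begin{equation}\label{ode}
\begin{gathered}
Z'(\theta)=G(Z(\theta),U(\theta)),\qquad Z(\phi_0)=(t_0,x_0),\\
U(\theta)=\begin{cases}U_0(\theta),&\theta<t_0,\\ \kappa(Z(\theta)),&\theta\ge t_0,\end{cases}
\end{gathered}
\end{equation}
which contains no delay.

\begin{lem}[\textbf{Reduction to an ODE}]\label{red}
(a) Let $Z$ solve \eqref{ode} on $[\phi_0,\bar\theta)$, with $F(Z,U)<1$. Then $\sigma$ is strictly increasing and
\begin{equation}\label{first}
\sigma(\theta)-\theta=D(Z(\theta)).
\end{equation}
The function $x=P\circ\sigma^{-1}$ solves \eqref{plant} on the range of $\sigma$, and $\phi=\sigma^{-1}$.

(b) If moreover $\bar\theta=\infty$ and $Z$ is the only solution of \eqref{ode}, then $(x,Z,U)$ is the unique closed-loop solution.
\end{lem}

We solve \eqref{ode} by Carath\'eodory's theorem \cite[Section I.5]{Hale}, in the following form. Suppose that a right-hand side is bounded, measurable in $\theta$, and locally Lipschitz in $Z$ uniformly in $\theta$. Then there is a unique maximal solution, and it exists for all later $\theta$ unless it approaches the boundary of the domain. The restriction $\sigma\ge t_0$ is immaterial, since $\sigma$ increases.

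\subsection{Stability analysis for general plants}
In this subsection $(x,u)\in\mathbb R^n\times\mathbb R$, the functions $\hat\alpha,\hat\rho,\mu_1,\dots,\mu_6$ are of class $\mathcal K_\infty$, and all bounds hold for $t\ge t_0$.

\begin{assum}\label{A1}
The map $f$ is locally Lipschitz, with $|f(t,x,u)|\le\hat\alpha(|x|+|u|)$. Some smooth $R$ satisfies $\mu_1(|x|)\le R(t,x)\le\mu_2(|x|)$ and
\[
R_t+R_xf(t,x,u)\le R+\mu_3(|u|).
\]
\end{assum}

\begin{assum}\label{A2}
The feedback $\kappa$ is locally Lipschitz, with $|\kappa(t,x)|\le\hat\rho(|x|)$. For some $\beta\in\mathcal{KL}$, all solutions of $\dot y=f(t,y,\kappa(t,y))$ satisfy
\[
|y(t)|\le\beta(|y(\tau)|,t-\tau),\qquad t\ge\tau\ge t_0.
\]
\end{assum}

\begin{assum}\label{A3}
The derivatives $D_t,D_x$ are locally Lipschitz. For constants $c_1,c_2\ge0$ and $0\le c_3<1$,
\begin{gather*}
0\le D\le c_1+\mu_4(|x|),\\
|D_t|\le c_3+\mu_5(|x|),\qquad |D_x|\le c_2+\mu_6(|x|).
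\end{gather*}
\end{assum}

These are the hypotheses of \cite[Theorem 2]{DBK}, except that Assumption \ref{A2} keeps only the zero-disturbance case of the uniform input-to-state stability required there. Define
\begin{equation}\label{norm}
\Omega(t)=|x(t)|+\sup_{[\phi(t),t]}|U|,\qquad
\Omega_0=|x_0|+\sup_{[\phi_0,t_0)}|U_0|,
\end{equation}
where an empty supremum is zero. Since $\Omega_0\le\Omega(t_0)$, the next theorem also holds with $\Omega(t_0)$ in place of $\Omega_0$, which is the form used in \cite{DBK}.

\begin{thm}\label{T1}
Under Assumptions \ref{A1}--\ref{A3} there are $\psi\in\mathcal K_\infty$, $\beta_s\in\mathcal{KL}$ and $\gamma>0$ with the following property. If $c_3<\bar c<1$ and $\Omega_0<\psi(\bar c-c_3)$, then \eqref{plant}, \eqref{law}, \eqref{pred} has a unique solution, and for $t\ge t_0$
\begin{gather*}
\Omega(t)\le\beta_s(\Omega_0,t-t_0),\\
D(t,x(t))\le\gamma,\qquad \Big|\frac{d}{dt}D(t,x(t))\Big|\le\bar c.
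\end{gather*}
On $[t_0,\infty)$, $x$ is Lipschitz and $U$ is locally Lipschitz.
\end{thm}

\textbf{Proof:} Set $\gamma=c_1+\mu_4(1)$ and
\begin{align*}
\rho(s)&=\mu_1^{-1}\big(e^{\gamma}(\mu_2(s)+\mu_3(s))\big),\\
m(s)&=s+\mu_5(s)+(c_2+\mu_6(s))\,\hat\alpha(2s+\hat\rho(s)),\\
B(t)&=\beta\big(\rho(\Omega_0),\max\{0,t-t_0-\gamma\}\big).
\end{align*}
Each of $\rho(s)$, $m(s)$ and $\beta(s,0)$ is at least $s$. Let $\psi$ be the inverse of $s\mapsto m(\beta(\rho(s),0))$, and let $\delta=m^{-1}(\bar c-c_3)$. The hypothesis gives
\[
\Omega_0\le\rho(\Omega_0)\le B(t_0)<\delta<1.
\]
In the region $|P|<\delta$ the input in \eqref{ode} satisfies $|U|\le\delta+\hat\rho(\delta)$, so $f$ is bounded, $|F|\le\bar c$ and $D\le\gamma$. Thus \eqref{ode} has a unique maximal solution in this region. Let $x$ be given by Lemma \ref{red}(a).

While $\phi(t)\le t_0$, we have $t-t_0\le t-\phi(t)\le\gamma$ and $\dot R\le R+\mu_3(\Omega_0)$. Integration gives $|x(t)|\le\rho(\Omega_0)$. From the time $\sigma(t_0)\le t_0+\gamma$ onwards, $U(\phi(t))=\kappa(t,x(t))$ and Assumption \ref{A2} applies. In both phases, as long as the solution exists,
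\[
|x(t)|\le B(t).
\]
Hence $|P|\le B(t_0)<\delta$, the solution is global, and Lemma \ref{red}(b) applies.

Let $\theta\in[\phi(t),t]$. If $\theta<t_0$, then $t\le t_0+\gamma$ and $|U(\theta)|\le\Omega_0\le B(t)$. If $\theta\ge t_0$, then $|U(\theta)|\le\hat\rho(|x(\sigma(\theta))|)\le\hat\rho(B(t))$, because $\sigma(\theta)\ge t$. Therefore
\[
\Omega(t)\le2B(t)+\hat\rho(B(t))=:\beta_s(\Omega_0,t-t_0).
\]
The delay rate is $F(Z,U)$ evaluated at $\phi(t)$, so its modulus is at most $\bar c$. Finally, $\dot x$ and $Z'$ are bounded and $U=\kappa(Z)$ on $[t_0,\infty)$, which gives the regularity. \hfill$\blacksquare$

\begin{remark}
\textup{In \cite{DBK}, $U$ is called Lipschitz on $(t_0,\infty)$. This must be read locally, which is also what is proved there. Indeed, $f=-x$, $D=1$ and $\kappa=x\sin(e^{2t})$ meet all the hypotheses, yet $\dot U$ is unbounded when $x_0\ne0$. The delay rate is bounded wherever it exists; a jump of $U$ at $t_0$ may produce a corner at $\sigma(t_0)$.}
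\end{remark}

\section{Application to the Screw Extruder}\label{application}
We return to \eqref{f}, \eqref{D}, with $\kappa(t,x)=v(x)$. Put
\[
\nu=\frac{\epsilon\omega}{\theta_1(1-\epsilon)^2},\qquad
\nu_0=\frac{\theta_2}{(1+\theta_2L)^2}.
\]
The three alternative conditions of \cite[Theorem 3]{DBK} are
\begin{align}
&\nu<\nu_0,\label{C1}\\
&\nu_0<\nu<1/L\quad\text{and}\quad\theta_2L<1,\label{C2}\\
&\nu_0<\nu<4\nu_0\quad\text{and}\quad\theta_2L>1.\label{C3}
\end{align}
Let $\Omega^*(t)$ and $\Omega_0^*$ be the quantities \eqref{norm} for the deviations $x-x^*$ and $U-v^*$.

\begin{thm}\label{T2}
Let $x^*\in(0,L)$, and let $v$ be the law \eqref{bang} or any other law satisfying \eqref{sign}. Assume one of \eqref{C1}--\eqref{C3} or, more generally,
\begin{equation}\label{q}
q:=\nu\max_{0\le x\le L}(1+\theta_2x)(L-x)<1.
\end{equation}
Then there are $M,\lambda>0$ such that, for every $t_0\ge0$, every $x_0\in[0,L)$ and every Borel history $U_0$ with values in $[0,1)$, the closed loop has a unique solution. For all $t\ge t_0$ it satisfies $x(t)\in[0,L)$ and
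\begin{equation}\label{ges}
\Omega^*(t)\le Me^{-\lambda(t-t_0)}\,\Omega^*_0.
\end{equation}
In particular, $x=x^*$, $U=v^*$ is GAS in the physical domain.
\end{thm}

\textbf{Proof:} The parabola in \eqref{q} has maximum $1/(4\nu_0)$ over $\mathbb R$. If $\theta_2L\le1$, it is at most $(1+x/L)(L-x)\le L$ on $[0,L]$. So each of \eqref{C1}--\eqref{C3} implies \eqref{q}.

\emph{1) The ODE is regular.} Let $r=(1+\theta_2P)(1-U)$. By \eqref{f} and \eqref{D},
\begin{equation}\label{clear}
f=c\,\frac{1-r}{r},\qquad 1-F=\frac{1-rD_t}{r}.
\end{equation}
With $k=\theta_2/(1+\theta_2x^*)$ and $g=c(\sigma)/(1-rD_t)$, equation \eqref{ode} becomes $\sigma'=r/(1-rD_t)$ and
\begin{equation}\label{P}
P'=g\,(1-r)=g\big[(1+\theta_2P)(U-v^*)-k(P-x^*)\big].
\end{equation}
The last equality uses $(1+\theta_2x^*)(1-v^*)=1$.

For $(P,U)\in[0,L]\times[0,1)$ we have $0<r\le1+\theta_2P$ and $|D_t|=(L-P)|\dot c|/c^2\le\nu(L-P)$. Hence $|rD_t|\le q<1$. It follows that $F<1$ and
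\[
g_-:=\frac{\theta_1(1-\epsilon)}{1+q}\le g\le\frac{\theta_1(1+\epsilon)}{1-q}=:g_+.
\]
It also follows that the right-hand side of \eqref{ode} is bounded and uniformly Lipschitz in $Z$. Extend it to $P\in\mathbb R$ by evaluating it at the nearest point of $[0,L]$. The extended ODE has a unique solution on $[\phi_0,\infty)$.

\emph{2) The solution is physical.} Where $P\le0$ we have $P'=gU\ge0$, so $P$ stays nonnegative. Suppose that $P$ first reaches $L$ at $\bar\theta$. The delay vanishes there, so \eqref{first} and continuity give $\bar\theta=\sigma(\bar\theta)>t_0$. But on $[t_0,\bar\theta]$, \eqref{sign} and \eqref{P} give $P'\le0$ wherever $P\ge x^*$. Thus $P(\bar\theta)\le\max\{P(t_0),x^*\}<L$, a contradiction.

The extension is therefore never used. Lemma \ref{red} yields a unique closed-loop solution, with $x(t)=P(\phi(t))\in[0,L)$.

\emph{3) The solution decays.} Let $E=|P-x^*|$ and $\lambda=kg_-$. By \eqref{P} and \eqref{sign},
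\[
E'\le\begin{cases}g_+(1+\theta_2L)\,\Omega_0^*,&\theta<t_0,\\ -\lambda E,&\theta>t_0.\end{cases}
\]
The delay never exceeds $\gamma=L/(\theta_1(1-\epsilon))$, so $t_0-\phi_0\le\gamma$. Put $C=1+\gamma g_+(1+\theta_2L)$. Then $E\le C\Omega_0^*$ on $[\phi_0,t_0]$, and $E$ decays at rate $\lambda$ afterwards. If $\ell\ge1$ is a Lipschitz constant of $v$, we obtain for all $\theta\ge\phi_0$
\[
\max\{E(\theta),|U(\theta)-v^*|\}\le\ell C e^{-\lambda(\theta-t_0)}\Omega_0^*.
\]
Since $|x(t)-x^*|=E(\phi(t))$ and $\phi(t)\ge t-\gamma$, this proves \eqref{ges} with $M=2\ell Ce^{\lambda\gamma}$. \hfill$\blacksquare$

\begin{remark}
\textup{The proof uses $\nu$ only as a bound on $|\dot c|/c^2$, so $\nu$ may be replaced in \eqref{q} by the exact maximum of that function. Condition \eqref{q} is then also necessary for the predictor to be nonsingular on the whole physical domain. Indeed, at $U=0$ the product $rD_t$ takes every value in $[0,q]$, so by \eqref{clear} the denominator $1-F$ vanishes somewhere if $q\ge1$.}
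\end{remark}

\section{Conclusions}
When the predictor feedback loop of \cite{DBK} is parametrized by the time at which each input is issued, it is an ODE. Both delay compensation theorems of that paper follow from direct estimates on this ODE. For the extruder, condition \eqref{q} gives well-posedness, invariance of the physical domain and exponential stability, with constants that stay uniform as the initial filling ratio approaches one. The argument relies on an exact model in the predictor. Unlike backstepping, it does not supply a Lyapunov functional for studying model errors.

\section*{Appendix}
We use the substitution rule in the following form \cite{SV}. Let $h$ be absolutely continuous on $[a,b]$, and let $w$ be Borel with $(w\circ h)h'$ integrable. If $h$ is increasing, or if $w$ is integrable on $h([a,b])$, then
\[
\int_{h(a)}^{h(b)}w=\int_a^b(w\circ h)\,h'.
\]

\textbf{Proof of Lemma \ref{red}:} (a) We have $\sigma'=1/(1-F)>0$ and $P'=f(Z,U)\sigma'$. Hence
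\[
\big(\sigma-D(Z)\big)'=(1-F)\sigma'=1.
\]
As $\sigma-D(Z)$ equals $\phi_0$ at $\theta=\phi_0$, \eqref{first} follows. At $\theta=\sigma^{-1}(t)$ it reads $\sigma^{-1}(t)=t-D(t,x(t))=\phi(t)$. The substitution $\tau=\sigma(s)$ now gives
\begin{align*}
x(t)-x_0&=\int_{\phi_0}^{\phi(t)}f(Z,U)\,\sigma'\,ds\\
&=\int_{t_0}^tf\big(\tau,x(\tau),U(\phi(\tau))\big)\,d\tau,
\end{align*}
which is \eqref{plant}.

(b) By \eqref{first}, $\sigma(\theta)\ge\theta$, so $x$ is defined on $[t_0,\infty)$. Equation \eqref{law} is part of \eqref{ode}. Integrating \eqref{ode} from $\phi(t)$, where $Z=(t,x(t))$, gives \eqref{pred}.

Conversely, take any closed-loop solution. Setting $\theta=\phi(t)$ in \eqref{pred} gives $Z(\phi(t))=(t,x(t))$. By \eqref{plant}, $\dot\phi=1-F$ and $(1,\dot x)=G\,\dot\phi$, with $F$ and $G$ evaluated at $(Z(\phi(t)),U(\phi(t)))$. The substitution $s=\phi(\tau)$ yields
\[
(t,x(t))=(t_0,x_0)+\int_{\phi_0}^{\phi(t)}G(Z,U)\,ds.
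\]
Insert this in \eqref{pred}. Since the intervals $[\phi(t),t]$ cover $[\phi_0,\infty)$, the function $Z$ solves \eqref{ode}. This determines $Z$ and $U$. As $\sigma$ is injective, $Z(\phi(t))=(t,x(t))$ then determines $x$. \hfill$\blacksquare$

\end{document}
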